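# Keeping vs. Replacing a Confounded Model: The Cost of Finding Out Does Not Grow with Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A targeting model fitted to confounded data can make correct decisions from incorrect estimates. An A/B test large enough to verify this costs almost as much as learning a new policy. We show that a different design removes the dependence of this cost on the complexity of the policy. The design overrules the model for a randomly chosen individual and continues in that individual's segment for as long as the evidence is favorable. For outcomes in $[0,1]$ and sufficient traffic, the minimax opportunity cost of certifying that the model is within $\varepsilon$ of the best policy on many segments is $(1+o(1))\Lambda/(4\varepsilon)$, where $\Lambda$ is an explicit function of the two error probabilities. This cost is independent of the number $K$ of segments. An A/B test costs at least order $K/(\varepsilon^2\log^3K)$. Reinvesting the gains gives a policy for $n$ decisions that is never more than a chosen budget $B$ behind the confounded model in expectation and has regret $O(n/B+\sqrt{Kn}\log 2K)$. This is optimal up to the logarithm and improves the budget term of general methods by a factor of $K$. Nothing is assumed about the confounding.

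**Keywords:** causal decision making • confounding bias • targeted experimentation • value of information • treatment assignment

## 1. Introduction

Fernández-Loría and Provost (2025) show that a model trained on confounded observational data (OM) can assign treatments as well as a model trained on experimental data. Bias is harmless when it leaves an estimate on the correct side of the decision threshold. An experiment, meanwhile, has an opportunity cost, because its participants receive random treatments in place of the OM's.

A firm that accepts this argument still has to decide whether to keep its own OM. The criterion of that study depends on the unknown bias, and its break-even analysis depends on the unknown performance of a model that has not been trained. The authors offer heuristic checks and an extrapolated learning curve. They leave open how to target experiments, and how to benefit from confounding when it is harmless while being protected when it is not.

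There is an apparent obstacle. Evaluating the OM is easy, but showing that nothing is much better means ruling out improvements everywhere in the feature space. With $K$ segments there are $2^K$ competing policies, and it seems that each segment must be paid for. We prove that it need not be.

Our contributions are as follows.

1. We construct a bounded observation whose mean is the value lost to confounding, up to an explicit upward bias. Each observation costs at most half a unit of outcome in expectation (Theorem 1).

2. We find the minimax cost of certifying a confounded model, including its leading constant. It does not grow with $K$ (Theorem 2). The cost of an A/B test grows almost linearly in $K$ (Proposition 1).

3. We determine, up to one logarithm, the best regret attainable by a firm that will risk at most $B$ relative to its OM (Theorem 3). A budget of $\sqrt{n/K}$ suffices for nearly minimax regret, so the required budget falls as the policy becomes more detailed.

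Section 2 gives the setting and related work. Sections 3–5 present the three results, and Section 6 discusses their scope. Proofs are in the appendices.

## 2. Experimenting Against a Confounded Model

### 2.1. Decisions and Segments

Individuals $t=1,\dots,n$ arrive independently from a common population. Each has features $\boldsymbol x$ and potential outcomes $Y^0,Y^1\in[0,1]$, net of treatment costs. The conditional average treatment effect is $h(\boldsymbol x)$. The OM treats when $\hat h(\boldsymbol x)\ge0$, where $\hat h$ is an arbitrary fixed function. Write $Y^F$ for the outcome if the OM is followed and $Y^O$ for the outcome if it is overruled.

The feature space is divided into $K$ segments, on each of which the OM's decision is constant. The leaves of a large tree, split further by that decision, are an example. Segment $k$ has unknown probability $p_k$ and unknown means

$$q_k=\mathbb E[Y^F\mid k],\qquad \Delta_k=\mathbb E[Y^O-Y^F\mid k].$$

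With $x^+=\max(x,0)$, the *shortfall* of the OM is

$$r=\sum_{k}p_k\Delta_k^+ .\tag{1}$$

This is the largest gain per person available to any segment-level policy, however much data it is trained on. It is zero exactly when the OM's decision is optimal in every segment.

### 2.2. The Cost of an Experiment

A *design* sees the segment $k_t$ of individual $t$, chooses whether to overrule ($A_t=1$), and observes the resulting outcome. It may use past observations and randomization. Define

$$\mathrm{Cost}=-\mathbb E\sum_{t\le n}A_t\Delta_{k_t},\qquad \mathrm{Regret}=nr+\mathrm{Cost}.\tag{2}$$

Cost is the expected total outcome given up relative to always following the OM. It extends Equation (14) of Fernández-Loría and Provost (2025) to adaptive designs, and it can be negative. Regret is the same loss measured against the best segment-level policy.

### 2.3. Closely Related Work

Experiments have been used to correct observational effect estimates (Kallus et al. 2018) and to assess them (Cui and Yang 2026). Gao et al. (2026) use observational estimates to guide an adaptive experiment. Feit and Berman (2019) size A/B tests by their opportunity cost. Our target is the shortfall, which can vanish when the estimates are badly biased.

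Estimating (1) amounts to estimating an optimal policy value, a nonregular problem (Hirano and Porter 2012, Luedtke and van der Laan 2016; see also Whitehouse et al. 2026). In linear models this can take fewer samples than learning the policy, although the number still grows with the dimension (Kong et al. 2020, Lee et al. 2023).

It is known that examining a few random regions in depth can make a *sample size* independent of the number of regions. This idea appears in active testing (Blum and Hu 2018) and in nested simulation of the value of information (Giles and Goda 2019). Lee and Valiant (2021) use stopped random walks to estimate the fraction of biased coins in a population. These works count samples. We count lost outcomes and obtain the sharp constant.

Lattimore (2015) characterizes the price of favoring one arm of a bandit, and Wu et al. (2016) let accumulated gains over a default arm finance exploration. Used separately in each segment with budget $B/K$, such methods give a regret term of order $Kn/B$. The general frontier of Marinov and Zimmert (2021), applied to $2^K$ policies, has the same term. They show that it is unavoidable for adaptively chosen contexts, and for proper algorithms on certain policy classes. Theorem 3 shows that for independently arriving segments the correct term is $n/B$.

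Several ingredients are classical. Lemma 1 is the telescoping identity for running maxima from fluctuation theory (Kac 1954, Spitzer 1956). The balance in Section 5 follows the recursion of Page (1954). Staying with an option while it wins goes back to Robbins (1952) and is central to bandits with infinitely many arms (Berry et al. 1997). Proposition 1 adapts moment-matching lower bounds for testing positivity (Juditsky and Nemirovski 2002, Blanchard et al. 2018).

## 3. Measuring the Value Lost to Confounding

### 3.1. Probes

Give each individual an independent fair coin. An *enrolled* individual is overruled on heads and follows the OM on tails. Everyone else follows the OM. Define the score

$$G_t=\begin{cases}2Y_t^O-1&\text{on heads},\\ 1-2Y_t^F&\text{on tails}.\end{cases}\tag{3}$$

Then $|G_t|\le1$ and $\mathbb E[G_t\mid k_t]=\Delta_{k_t}$. Scores are defined for everyone but used only for the enrolled.

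A *probe* started at $i$ enrolls individual $i$. It then enrolls later arrivals from the same segment until the running sum of their scores is no longer positive or the arrivals end. Its *reading* is

$$W_i=\Big(\min_{i\le j\le n}\ \sum_{t=i}^{j}G_t\mathbf 1[k_t=k_i]\Big)^+\in[0,1].\tag{4}$$

A probe that stops because of its sum reads zero, so the reading is always observed.

A *suffix* of a segment consists of its members from some point onward, and may be empty. Let $M$ be the sum, over segments, of the largest total score of a suffix. Computing $M$ directly would require enrolling all $n$ individuals.

**Lemma 1.** *For every sequence of segments and scores, $\sum_{i=1}^nW_i=M$. Moreover, the individuals enrolled by any collection of probes can be partitioned into the runs of some of those probes.*

A randomly placed probe is therefore unbiased for $M/n$. It is also cheap, since its total score cannot fall below $-1$ however long it runs.

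**Theorem 1.** *Start $m$ probes at independent uniform positions in $\{1,\dots,n\}$, and let $\hat r$ be their average reading. In every population, $\mathrm{Cost}\le m/2$ and*

$$r\le\mathbb E\hat r\le r+2\sqrt{K/n},\qquad \mathbb E(\hat r-r)^2\le\frac{r+2\sqrt{K/n}}m+\frac{5K}n .$$

*For every $L>0$, with probability at least $1-2e^{-L}$,*

$$r\le\hat r+\sqrt{2\hat rL/m}+2L/m+\sqrt{2L/n}.\tag{5}$$

Inequality (5) bounds the whole unobserved learning curve of every segment-level learner. It requires no margin condition and does not contain $K$. The number of segments determines how much traffic is needed for $\hat r$ to be small when $r$ is.

### 3.2. Using the Confounded Ranking

If the firm can choose the order of service, the same probes measure the shortfall against a larger class of policies.

**Corollary 1.** *Condition on the features of the $n$ individuals, and serve each segment in decreasing order of $|\hat h|$. Theorem 1 holds with $r$ replaced by $r^\circ$, the largest average expected gain from overruling a suffix of each segment.*

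Overruling such a suffix moves the threshold applied to $\hat h$ in that segment. Suppose $h$ is a nondecreasing function of $\hat h$ within each segment, a local version of the rank preservation studied by Fernández-Loría and Provost (2025). Then $r^\circ$ is the shortfall against the fully individualized policy $\mathbf 1[h\ge0]$.

## 4. The Price of Certifying a Confounded Model

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. An *$\varepsilon$-audit* is a design that ends by certifying the OM or declining to, and satisfies

$$\mathbb P(\text{certify})\le\alpha\ \text{ whenever } r\ge\varepsilon,\qquad \mathbb P(\text{certify})\ge1-\beta\ \text{ whenever } r=0.$$

### 4.1. Targeted Experiments

Define

$$\Lambda=(1-\beta)\log\frac{1-\beta}{\alpha},\qquad v=\sum_kp_kq_k(1-q_k)\le\frac14 .$$

**Theorem 2.** *Let $\varepsilon\to0$, with $K$ and $n\ge2$ depending on $\varepsilon$.*

*(a) If $K\log n=o(n\varepsilon^2)$, there are $\varepsilon$-audits with*

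$$\mathrm{Cost}\le\frac{\Lambda v+o(1)}{\varepsilon}$$

*uniformly over all populations. They need no knowledge of $p_k$, $q_k$, or $v$.*

*(b) If $K\varepsilon\to\infty$, then for each fixed $q\in(0,1)$ there is a population with $r=0$ and all $q_k=q$ in which every $\varepsilon$-audit has*

$$\mathrm{Cost}\ge\frac{\Lambda q(1-q)-o(1)}{\varepsilon}.$$

*Under both conditions, the minimax cost of an $\varepsilon$-audit is $(1+o(1))\Lambda/(4\varepsilon)$.*

The optimal audit first learns the means $q_k$ by following the OM, which costs nothing. Its probes then overrule a segment for as long as the average outcome stays above that baseline.

**Corollary 2.** *Suppose there is a fixed number $A$ of alternatives to the OM's action, and let $r=\sum_kp_k\max_a\Delta_{k,a}^+$. Theorem 2 holds with $\Lambda$ replaced by $A\Lambda$.*

### 4.2. A/B Tests

Call a design an *A/B test* if it decides whether to enroll each individual before seeing the segment, and overrules the enrolled with probability $1/2$. Its sample size may be chosen sequentially.

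**Proposition 1.** *There are $c,K_0>0$, depending only on $\alpha$ and $\beta$, such that the following holds for $K\ge K_0$ and $\varepsilon\le c/\log^2K$. Every A/B test that is an $\varepsilon$-audit has*

$$\mathrm{Cost}\ge\frac{cK}{\varepsilon^2\log^3K}$$

*in some population with $r=0$. If $n$ is smaller than this quantity, no design is an $\varepsilon$-audit.*

An A/B test with order $K/\varepsilon^2$ participants suffices to learn an $\varepsilon$-optimal policy from scratch. Under that design, verifying the OM is nearly as expensive as replacing it. The last claim shows that the traffic required in Theorem 2(a) is necessary up to logarithms.

## 5. Experiments That Pay for Themselves

We now ask the design to repair the OM as well. Let $1\le K\le n$, choose a budget $B\ge1$, and put $H=12\sqrt{Kn}$. If $B>H$, use $H$ in its place below.

The *reinvestment design* keeps a balance $Z_k$ for each segment, initially zero, with total $Z=\sum_kZ_k$.

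1. If an arrival belongs to a segment with $Z_k>0$, enroll it. Otherwise enroll it with probability $\min\{1,(B+Z/2)/n\}$.
2. After enrolling individual $t$ from segment $k$, replace $Z_k$ by $(Z_k+G_t)^+$.
3. Once $Z\ge H$, switch permanently to a separate two-armed Exp3 algorithm in each segment.

Gains in one segment thus raise the rate of probing in all the others. Full experimentation starts only when the gains can cover it.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) In every population, the first $t$ decisions of the reinvestment design have cost at most $B$ for every $t\le n$, and*

$$\mathrm{Regret}\le\min\Big\{nr+B,\ \ C\Big(\frac nB+\sqrt{Kn}\,\log 2K\Big)\Big\}.$$

*(b) Every design with $\mathrm{Cost}\le B$ in all populations with $r=0$ has, in some population,*

$$\mathrm{Regret}\ge c\Big(\frac nB+\sqrt{Kn}\Big).$$

Take $B=\sqrt{n/K}$. If the confounding is harmless, the firm loses at most $\sqrt{n/K}$, which is $K$ times smaller than the minimax regret $\sqrt{Kn}$. If it is harmful, the firm attains the minimax regret up to a logarithm. It does not need to know which case holds.

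**Corollary 3.** *Let the features have any distribution on $[0,1]^d$, and let $h$ be Hölder continuous with known exponent $\nu\le1$. There is a design with cost at most $n^{\nu/(2\nu+d)}$ whose regret against $\mathbf 1[h\ge0]$ is $O(n^{(\nu+d)/(2\nu+d)}\log n)$. The cost bound holds even if $h$ is not smooth.*

The regret exponent is the usual minimax one without a margin condition (Rigollet and Zeevi 2010). For Lipschitz effects and ten features, the budget is $n^{1/12}$.

## 6. Discussion

### 6.1. Practical Implications

The traffic an experiment needs and the outcomes it sacrifices scale differently. Only the first has to grow with the detail of the policy.

Consider an OM whose visit rate is 4.7%, the level in the advertising data of Fernández-Loría and Provost (2025). By concavity, $v\le0.045$. With $\alpha=\beta=0.05$ and a tolerance of 0.1 percentage points, the leading term in Theorem 2 is at most 126 lost visits, whatever the segmentation. This figure is asymptotic and presumes traffic well above $K/\varepsilon^2$.

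### 6.2. Other Decision-Making Contexts

The origin of the incumbent policy plays no role, so the results also apply to expert rules and noncausal scores. They do require bounded outcomes, no interference between individuals, and feedback before the next decision. The cost guarantees hold in expectation. The benchmark is the best policy on a chosen partition, or one of those in Corollaries 1 and 3. We make no claim for arbitrary policy classes.

### 6.3. Future Methodological Developments

We do not know whether the logarithm in Theorem 3(a) can be removed. Delayed outcomes and capacity constraints that couple the segments are also open. More broadly, it would be useful to know which policy classes admit an analogue of Lemma 1.

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** Let $g_1,\dots,g_N$ be the scores in one segment. Put $u_i=g_i+\dots+g_N$, $u_{N+1}=0$, and $\bar u_i=\max_{j\ge i}u_j$. The reading at $i$ is $(u_i-\bar u_{i+1})^+=\bar u_i-\bar u_{i+1}$. These terms sum to $\bar u_1$, the largest suffix sum.

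Suppose a probe starts while an older one is running in the same segment. The older probe's sum is positive at that moment, so it stays above the newer one's. The newer run is thus contained in the older. The maximal runs form the required partition. □

**Lemma A.1.** *Given the segments, suppose the scores are independent, lie in $[-1,1]$, and have means $d_t$. Let $M_d$ be the value of $M$ with $d_t$ in place of $G_t$. Then, given the segments,*

$$M_d\le\mathbb EM\le M_d+2\sqrt{Kn}.$$

**Proof.** For the lower bound, sum the scores over the suffixes that attain $M_d$. For the upper bound, $M-M_d$ is at most the sum over segments of the largest suffix sum of $G_t-d_t$. In a segment with $N_k$ members, these suffix sums read backward form a martingale with final variance at most $N_k$. Doob's $L^2$ inequality bounds their expected maximum by $2\sqrt{N_k}$. Finally, $\sum_k\sqrt{N_k}\le\sqrt{Kn}$. □

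**Proof of Theorem 1.** Let $E_t$ indicate enrollment. It is determined by $k_t$, the past, and the starting positions. Hence

$$\mathrm{Cost}=-\tfrac12\,\mathbb E\sum_tE_t\Delta_{k_t}=-\tfrac12\,\mathbb E\sum_tE_tG_t.\tag{A.1}$$

Each run has total score at least $-1$, so Lemma 1 gives $\mathrm{Cost}\le m/2$.

Given all segments and scores, the $m$ readings are independent, lie in $[0,1]$, and have mean $\mu=M/n$. Since $\mathbb EM_d=nr$, Lemma A.1 gives the bounds on $\mathbb E\hat r$.

The conditional variance of $\hat r$ is at most $\mu/m$. Replacing one individual changes $M$ by at most 2, so the bounded-differences variance inequality gives $\operatorname{Var}\mu\le1/n$. Adding the squared bias, which is at most $4K/n$, gives the mean squared error bound.

We have $M\ge\sum_tG_t\mathbf 1[\Delta_{k_t}>0]$. By Hoeffding's inequality, $r\le\mu+\sqrt{2L/n}$ except with probability $e^{-L}$. The multiplicative Chernoff bound gives $\mu\le\hat r+\sqrt{2\mu L/m}$ except with probability $e^{-L}$. Solving for $\mu$ yields (5). □

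**Proof of Corollary 1.** Let $d_t$ be the expected gain from overruling individual $t$ given the features. Then $M_d=nr^\circ$. Repeat the preceding proof with $d_t$ in place of $\Delta_{k_t}$, and apply Hoeffding's inequality to the suffixes that attain $M_d$. □

## Appendix B. Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2(a).** Fix $\delta\in(0,\beta)$ and put $w=1-\beta+\delta$. With probability $1-w$, follow the OM throughout and decline to certify. Otherwise run the following procedure.

*Baselines.* Follow the OM for the first $n_0=\lfloor n/2\rfloor$ arrivals. Let $N_k$ and $\hat q_k$ be the count and mean outcome in segment $k$. Set

$$\bar q_k=\min\{1,\ \hat q_k+\sqrt{\log n/N_k}\},$$

with $\bar q_k=1$ if $N_k=0$. At most $n$ segments are nonempty, so Hoeffding's inequality shows that the event $\mathcal G=\{\bar q_k\ge q_k\text{ for all }k\}$ has probability at least $1-1/n$.

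Let $e=\sum_kp_k|\bar q_k-q_k|$. Given $N_k$, the mean of $|\bar q_k-q_k|$ is $O(\sqrt{\log n/(N_k+1)})$. Since $\mathbb E(N_k+1)^{-1}\le1/(n_0p_k)$,

$$\mathbb Ee=O\big(\sqrt{K\log n/n}\big)=o(\varepsilon).$$

*Probes.* Put $n_1=n-n_0$ and

$$\lambda=\frac{\log(w/\alpha)+\delta}{\varepsilon n_1},$$

which is eventually below one. Each remaining arrival, if in segment $k$, independently starts a probe with probability $\lambda(1-\bar q_k)$. These probes overrule everyone they enroll and use the score

$$G_t=Y_t^O-\bar q_k\in[-\bar q_k,\,1-\bar q_k].$$

At the end, each probe independently raises an alarm with probability $W_i/(1-\bar q_k)$. Certify if there is no alarm.

*Error probabilities.* Given the baselines, segments, and scores, the probability of no alarm is $\prod_i(1-\lambda W_i)$. By Lemma 1, applied to the last $n_1$ arrivals,

$$1-\lambda M\le\prod_i(1-\lambda W_i)\le \exp(-\lambda M).\tag{B.1}$$

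Given the baselines, the average of $G_t\mathbf 1[\Delta_{k_t}>0]$ has mean at least $r-e$ and variance at most $1/n_1$. Thus $M/n_1\ge r-o_{\mathbb P}(\varepsilon)$, uniformly over populations. If $r\ge\varepsilon$, the overall probability of certifying is at most $\alpha\exp(-\delta)+o(1)$, which is eventually below $\alpha$.

If $r=0$, Lemma A.1 gives $\mathbb EM\le n_1\mathbb Ee+2\sqrt{Kn_1}=o(n_1\varepsilon)$. By (B.1), the probability of certifying is $w-o(1)$, which is eventually above $1-\beta$.

*Cost.* On $\mathcal G$, the mean score in segment $k$ is at most $\Delta_k$, and each run there has total score at least $-\bar q_k$. Given the baselines, the cost is therefore at most

$$\lambda n_1\sum_kp_k(1-\bar q_k)\bar q_k\le\lambda n_1(v+e).$$

The complement of $\mathcal G$ contributes at most one. Overall,

$$\mathrm{Cost}\le \frac{w\,(\log(w/\alpha)+\delta)\,(v+o(1))}{\varepsilon}+1 .$$

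Letting $\delta\to0$ sufficiently slowly proves (a). □

**Proof of Theorem 2(b).** Let $P_0$ have $K$ equally likely segments, $Y^F\sim\mathrm{Bernoulli}(q)$, and $Y^O=0$. Then $r=0$. If $D$ is the number of distinct segments ever overruled, $\mathrm{Cost}\ge q\,\mathbb E_0D$.

Fix $\delta>0$. Mark each segment independently with probability $\theta=(1+\delta)\varepsilon/(1-q)$, and set $Y^O=1$ in marked segments. Since $K\theta\to\infty$, the resulting population has $r\ge\varepsilon$ with probability $1-o(1)$. Averaged over the marks, the audit certifies with probability at most $\alpha+o(1)$.

Run the audit on both populations with the same segments, outcomes $Y^F$, and internal randomness. The two runs coincide if none of the $D$ segments overruled under $P_0$ is marked. Put $\pi=P_0(\text{certify})\ge1-\beta$. Jensen's inequality gives

$$\alpha+o(1)\ge\mathbb E_0\big[\mathbf 1[\text{certify}]\,(1-\theta)^D\big]\ge\pi(1-\theta)^{\mathbb E_0[D\mid\text{certify}]}.$$

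The function $\pi\log(\pi/\alpha)$ increases for $\pi>\alpha$. Hence

$$\mathbb E_0D\ge\pi\,\mathbb E_0[D\mid\text{certify}]\ge\frac{\Lambda-o(1)}{-\log(1-\theta)}.$$

Multiply by $q$ and let $\delta\to0$. □

**Proof of Corollary 2.** For the upper bound, split the arrivals after the baseline stage into $A$ parts of equal length $n_1$, and probe one alternative in each. Then (B.1) holds with $M=\sum_aM_a$. The shortfalls against the separate alternatives sum to at least $r$, and all vanish when $r=0$. The error bounds are unchanged and the costs add.

For the lower bound, let every alternative yield zero under $P_0$. Marking one alternative at a time bounds the expected number of segments in which that alternative is tried. Sum the $A$ bounds. □

## Appendix C. Proof of Proposition 1

Put $L=\lceil2\log K\rceil$ and $a=8\varepsilon L^2$. For small enough $c$, we have $a\le1/2$.

*Two priors.* Let $x_0,\dots,x_L$ be the extremal points of the Chebyshev polynomial $T_L$, rescaled to $[-a,0]$. Lagrange interpolation gives weights $\ell_j$ with $f(8\varepsilon)=\sum_j\ell_jf(x_j)$ for all polynomials $f$ of degree at most $L$. The weights sum to one and alternate in sign, so

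$$\sum_j|\ell_j|=T_L(1+2/L^2)\le\cosh2<4.$$

The measures $\sum_j\ell_j^+\delta_{x_j}$ and $\delta_{8\varepsilon}+\sum_j(-\ell_j)^+\delta_{x_j}$ have the same mass, which is at most $5/2$. Normalize them to obtain $\mu_0$ and $\mu_1$. Their first $L$ moments agree. The first is supported on $[-a,0]$, and the second puts mass at least $2/5$ on $8\varepsilon$.

*Populations.* Take equally likely segments, $Y^F\sim\mathrm{Bernoulli}(1/2)$, and an independent $Y^O\sim\mathrm{Bernoulli}(1/2+\Delta_k)$. Set $\Delta_k=-1/2$ in $\lfloor K/2\rfloor$ segments. Draw the other $\Delta_k$ independently, all from $\mu_0$ or all from $\mu_1$. Under the first prior $r=0$. Under the second, $r\ge\varepsilon$ with probability tending to one as $K\to\infty$.

*Indistinguishability.* Reveal $(k_t,Y_t^O)$ for $m=\lfloor KL/(4e^3a^2)\rfloor$ individuals, where $e$ is now Euler's number. This $m$ has order $K/(\varepsilon^2\log^3K)$.

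Code the $N$ outcomes in a segment as signs $y_i$. Their density relative to the uniform law is $\prod_i(1+2\Delta y_i)$. Products of distinct signs are orthonormal, so the total variation distance between the two mixtures is at most

$$\Big(\sum_{j>L}\binom Nj(2a)^{2j}\Big)^{1/2}.$$

We have $\mathbb E\binom Nj\le(m/K)^j/j!$ and $4a^2m/K\le L/e^3$. Averaging over the counts and summing over segments bounds the overall distance by $K(\sum_{j>L}e^{-2j})^{1/2}\le1/K$.

Everything else a design sees has the same law in all these populations. For large $K$, this rules out an audit when $n\le m$.

*A/B tests.* The enrolled individuals form an independent sample from the population. The event that the test certifies after at most $m$ enrollments therefore has probability at most $\alpha+o(1)$ under the first prior. Under that prior, the test must enroll more than $m$ individuals with probability at least $1-\beta-\alpha-o(1)$. Each enrollment costs at least $1/12$ in expectation, since at least a third of the segments have $\Delta_k=-1/2$ and none has $\Delta_k>0$. Some population in the support of the prior has the claimed cost. □

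## Appendix D. Proofs for Section 5

We may assume $B\le H$. Implement Step 1 with independent uniform variables $U_t$: enroll $t$ if $Z_{k_t}>0$ or $U_t\le(B+Z/2)/n$. For the analysis, extend the arrivals indefinitely and run Steps 1 and 2 without switching. Let $\sigma$ be the first time $Z\ge H$.

With its standard decreasing learning rate, two-armed Exp3 has pseudo-regret at most $2\sqrt{2N\log2}\le3\sqrt N$ after any number $N$ of rounds (Bubeck and Cesa-Bianchi 2012, Theorem 3.1). Thus Step 3 has regret, and hence cost, at most $3\sqrt{Kn}=H/4$ at all times.

**Lemma D.1.** *For $t\le n$, the first $t$ decisions cost at most $B/2$. The same bound holds for the first $t\wedge\sigma$ decisions.*

**Proof.** Put $V_t=\min\{Z(t\wedge\sigma),H\}$. For fixed $(k_t,G_t,U_t)$, the update of the balance vector preserves coordinatewise order. Indeed, whenever the smaller vector enrolls, so does the larger. If only the larger enrolls, the relevant coordinate of the smaller is zero.

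The process therefore dominates a copy that is reset to zero at time 1 and then receives the same inputs. It follows that $\mathbb EV_{t+1}\ge\mathbb EV_t$.

Let $N_t$ count the enrollments from a zero balance up to time $t\wedge\sigma$. Then

$$\mathbb EN_t\le\sum_{u=0}^{t-1}\frac{B+\mathbb EV_u/2}{n}\le B+\tfrac12\mathbb EV_t.$$

Each completed run has total score at least $-1$, so the enrolled scores up to $t\wedge\sigma$ sum to at least $V_t-N_t$. As in (A.1), the cost up to that time is at most

$$\tfrac12(\mathbb EN_t-\mathbb EV_t)\le\tfrac12B-\tfrac14\mathbb EV_t.$$

Step 3 adds at most $(H/4)\,\mathbb P(\sigma\le t)\le\mathbb EV_t/4$. □

**Lemma D.2.** $r\,\mathbb E[\sigma\wedge n]=O(n/B+H\log2K)$.

**Proof.** Put $x=256\log(1200K^2)$. If $H>n$ or $r<Kx/(4H)$, then $nr$ already satisfies the bound. Assume neither holds. We show that the rate of probing doubles in successive epochs.

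*Epochs.* Let $\lambda_j=2^jB/n$, and let $J$ be the least $j\ge0$ with $4n\lambda_j\ge H$. Then $\lambda_j\le\theta:=H/n\le1$ for $j\le J$. Epoch $j=0,\dots,J$ consists of $2s_j$ arrivals, where

$$s_j=\Big\lceil\frac{64}r\Big(H+\frac{j+1}{\lambda_j}\Big)\Big\rceil .$$

Their total length $T$ satisfies $rT=O(n/B+H+H\log(H/B))$. Since $H/B=144K\cdot n/(HB)$ and $\log y\le y$,

$$rT=O(n/B+H\log2K).\tag{D.1}$$

Put $s_*=64H/r$. From $1/\lambda_j\ge2^{J-j}n/H$ we also obtain

$$s_j\ge s_*\Big(1+\frac{2^{J-j}}{144K}\Big).\tag{D.2}$$

*Useful segments.* Write $a_k=p_k\Delta_k$. Call $k$ useful if $a_k\ge r/(4K)$ and $p_k\Delta_k^2s_*\ge x$. Segments failing the first condition contribute at most $r/4$ to $r$. Those failing the second contribute at most $\sqrt{Kx/s_*}\le r/4$. The useful $a_k$ therefore sum to at least $r/2$.

*Score paths.* Fix a useful segment and an epoch, and drop their indices. Let $S(u)$ be the segment's total score, enrolled or not, among the first $u$ arrivals from the start of the epoch. Its increments $\xi$ are independent, with $|\xi|\le1$, $\mathbb E\xi=a$, and $\mathbb E\xi^2\le p$. Thus $\mathbb Ee^{\eta\xi}\le e^{\eta a+\eta^2p}$ for $|\eta|\le1$.

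Apply the maximal inequality for nonnegative supermartingales with $\eta=\pm\Delta/16$. It gives

$$|S(u)-au|\le a(u+s)/16\quad\text{for all }u\ge0,\tag{D.3}$$

except with probability $2\exp(-p\Delta^2s/256)$. By (D.2), the probability that (D.3) fails for some useful segment and epoch is at most

$$2Ke^{-x/256}\sum_{u\ge1}e^{-u/(144K)}\le288K^2e^{-x/256}<\tfrac14.$$

Condition on all segments and scores, and suppose (D.3) holds throughout. The variables $U_t$ remain independent and uniform.

*Lasting starts.* Let $I(i)=\inf_{u\ge i}S(u)$. As in Lemma 1,

$$I(i)-I(i-1)=(I(i)-S(i-1))^+\le1.$$

Call a position $i\le s$ *lasting* if this difference is positive. Such an arrival belongs to the segment, and all running sums from it are positive.

By (D.3), $I(s)-I(0)\ge7as/8$. There are thus at least $z:=as/2$ lasting positions. If one of them, $i$, is enrolled, the segment stays enrolled forever. At every $u\ge2s$ its balance is then at least

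$$S(u)-S(i-1)\ge\tfrac{29}{16}as-\tfrac98as\ge z.$$

*Doubling.* In epoch $j$, let $\chi_k$ indicate that some lasting position of the useful segment $k$ has its uniform variable at most $\lambda_j$. These indicators are independent, and $\mathbb P(\chi_k=0)\le e^{-\lambda_jz_k}$. Also $\theta z_k\ge\max\{1,\lambda_jz_k\}$, because $z_k\ge8H/K$ and $\theta\ge\lambda_j$.

For $y\ge0$ and $y'\ge\max\{1,y\}$,

$$e^{-y}+(1-e^{-y})e^{-y'}\le e^{-y/4}.$$

To check this, bound the left side by $1-(1-e^{-1})^2y$ for $y\le1$ and by $2e^{-y}$ for $y\ge1$. Consequently $\mathbb Ee^{-\theta z_k\chi_k}\le e^{-\lambda_jz_k/4}$. Since $\sum_kz_k\ge rs_j/4$,

$$\mathbb P\Big(\sum_kz_k\chi_k<4n\lambda_j\Big)\le\exp\Big(4H\lambda_j-\frac{\lambda_jrs_j}{16}\Big)\le e^{-4(j+1)}.$$

With unconditional probability at least $1/2$, therefore, (D.3) holds throughout and $\sum_kz_k\chi_k\ge4n\lambda_j$ in every epoch.

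On this event we argue by induction. The enrollment threshold is at least $\lambda_0$ in epoch 0. If it is at least $\lambda_j$ throughout epoch $j$, then $Z\ge4n\lambda_j$ from the end of that epoch onward. The threshold is then at least $Z/(2n)\ge\lambda_{j+1}$. At the end of epoch $J$, we have $Z\ge H$.

The argument applies to any initial balances. Repeating it in blocks of length $T$ gives $\mathbb E\sigma\le2T$, and (D.1) finishes the proof. □

**Proof of Theorem 3(a).** Lemma D.1 gives the cost bound, and (2) gives $\mathrm{Regret}\le nr+B$. By Wald's identity, the regret before the switch is $r\,\mathbb E[\sigma\wedge n]$ plus the cost before the switch. Thus

$$\mathrm{Regret}\le r\,\mathbb E[\sigma\wedge n]+B/2+H/4.$$

Apply Lemma D.2 and $B\le H$. □

**Proof of Theorem 3(b).** Here $B\ge1$ is arbitrary. Use equally likely segments with $Y^F\sim\mathrm{Bernoulli}(1/2)$ and $Y^O\sim\mathrm{Bernoulli}(1/2\pm y)$. For $y\le1/4$, the Kullback–Leibler divergence between the two choices is at most $9y^2$. Both arguments below are standard changes of measure.

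First take $y=\sqrt{K/n}/4$, with independent uniform signs across segments. Flipping one sign changes the law of the history by divergence at most $9y^2n/K=9/16$. By Pinsker's inequality, the total variation distance is below $0.54$. Each decision is therefore wrong with average probability at least $0.23$. Some population has regret at least $0.23yn\ge\sqrt{Kn}/20$. This proves the claim if $n<800B^2$.

Otherwise take $y=1/(100B)$ and a common sign in all segments. Let $N=\sum_tA_t$. Under the negative sign $r=0$, so $y\,\mathbb E_-N\le B$. Hence $\mathbb P_-(N\ge n/2)\le1/4$. The divergence between the two histories is at most $9y^2\mathbb E_-N\le0.09$. Pinsker's inequality gives $\mathbb P_+(N<n/2)\ge1/2$. The regret under the positive sign is at least $yn/4=n/(400B)$. The larger of the two lower bounds is at least their average. □

**Proof of Corollary 3.** Partition $[0,1]^d$ into cubes of side $w\asymp n^{-1/(2\nu+d)}$, and split each by the OM's decision. Then $K=O(w^{-d})$. Within a segment, the gain from overruling varies by $O(w^\nu)$. The best segment-level policy thus loses $O(nw^\nu)$ against $\mathbf 1[h\ge0]$. Apply Theorem 3(a) with $B=n^{\nu/(2\nu+d)}$. □
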